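\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tth}{{\tilde\theta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Beyond the Polyak--Ruppert covariance: the exact efficiency bound under state-dependent Markovian sampling}
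\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for Stochastic Gradient Descent (SGD) are built on the limiting covariance $\Sigma$ of the averaged iterates. This covariance is statistically optimal for Markovian data that do not react to the iterates, and for memoryless data that do. We show that it can be exponentially far from optimal when the data both react and have memory. For finite chains and for smooth chains on a bounded continuous state space, we determine the exact local minimax risk over all adaptive procedures, under any budget on deployments away from the equilibrium. The risk is the value of a convex program. It is given by $\Sigma$ when the budget is zero, and for a positive budget it is given by $\Sigma$ if and only if an explicit Bellman inequality holds. We attain it from one trajectory with an unknown kernel, together with a covariance estimator and confidence intervals. Neither the leading term nor the remainder of our finite-sample bound involves the mixing time. In a model of strategic agents with $2M+1$ states, $\Sigma$ grows exponentially in $M$ while the optimal variance stays bounded.
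\end{abstract}

\section{Introduction}\label{sec:intro}
A number of problems in statistics and machine learning ask for a parameter that is optimal for the data which that parameter itself induces. The task is to find $\theta^*\in\R^d$ with
\begin{align}\label{eq:problem}
h(\theta^*)=0,\qquad h(\theta):=\E_{x\sim\pi_\theta}\big[\nabla F(\theta,x)\big],
\end{align}
where $F$ is a known loss and $\pi_\theta$ is the invariant law of an unknown Markov kernel $P_\theta$. In performative prediction, $\theta^*$ is the stable point of a population that adapts gradually to the deployed model \citep{brown,liwai}. The standard algorithm is SGD,
\begin{align}\label{eq:sgd}
x_{k+1}\sim P_{\theta_k}(x_k,\cdot),\qquad \theta_{k+1}=\theta_k-\eta_{k+1}\nabla F(\theta_k,x_{k+1}).
\end{align}
Under regularity conditions, the average $\bar\theta_n$ of its iterates satisfies \citep{polyak,liang}
\begin{align}\label{eq:clt}
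\sqrt n(\bar\theta_n-\theta^*)\overset{d}{\to}N(0,\Sigma),\qquad \Sigma=A^{-1}SA^{-\top},
\end{align}
where $A=\nabla h(\theta^*)$ and $S$ is the long-run covariance of $\nabla F(\theta^*,x_k)$ under $P_{\theta^*}$. Three facts about $\Sigma$ motivate this work.
\begin{enumerate}[noitemsep]
\item It sets the width of online confidence intervals. \citet{roy} showed that batch means estimate it consistently under the state-dependent Markovian sampling in \eqref{eq:sgd}.
\item It is the information bound in two special cases. One is a kernel that does not depend on $\theta$ \citep{greenwood,duchi,mou}. The other is a kernel that depends on $\theta$ but has no memory \citep{cutler}.
\item In the general case it is known to be the smallest covariance within a class of stochastic approximation schemes \citep{tang,liang}. This is the sense in which \citet{roy} call it optimal.
\end{enumerate}
This leaves open whether intervals based on $\Sigma$ are as short as the data allow, even if $\Sigma$ were known exactly. We study the following question.
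\begin{quote}
How accurately can any procedure estimate $\theta^*$ from one state-dependent Markovian trajectory, and when does averaged SGD achieve that accuracy?
\end{quote}
Theorems~\ref{th:upper} and~\ref{th:lower} answer the first part with the exact constant, and Theorem~\ref{th:bellman} answers the second. Theorem~\ref{th:example} shows that the gap can be exponential.

\subsection{Learning under Markovian Sampling}\label{sec:setup}
Let $\Theta\subset\R^d$ be the compact convex set of parameters that may be deployed. A \emph{procedure} starts from an arbitrary fixed $x_0$. At time $k=0,\dots,n-1$ it chooses $\theta_k\in\Theta$ as a function of the past and of an independent random seed, and it then observes $x_{k+1}\sim P_{\theta_k}(x_k,\cdot)$. At time $n$ it returns an estimate $\hat\theta_n$. The chain is never reset.

The parameter $\theta_k$ has two roles. It selects the kernel that is sampled now, and it influences the state from which the next sample is drawn. A step with $\theta_k$ far from $\theta^*$ says nothing about $P_{\theta^*}$, but it can move the chain to a state where a sample from $P_{\theta^*}$ is unusually informative. We call this \emph{steering}. It requires both state dependence and memory, so it is absent from the two special cases above.

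Steering may be costly, so we allow it to be rationed. A sequence of procedures has \emph{budget} $b\in[0,1]$ on a class $\cB$ of problem instances if
\begin{align}\label{eq:budget}
\limsup_{n\to\infty}\ \sup_{q\in\cB}\ \frac1n\,\E_q\,\#\{k<n:|\theta_k-\theta^*(q)|>r\}\le b\qquad\text{for every }r>0 .
\end{align}
Budget $0$ describes procedures whose deployments converge, as those of SGD do. Budget $1$ is no restriction.

\subsection{Motivating Application}\label{sec:motivation}
Consider a lender whose clients may game its scoring rule. Let $x$ measure how widespread gaming is, and let $\theta$ measure how lenient the rule is. Leniency encourages gaming, and the lender tightens the rule when it observes gaming. Clients also imitate each other, so the population tends to settle in a regime where gaming is either rare or common.

Near the equilibrium both regimes can be long-lived. The value of $\theta^*$ then depends on their relative weights, which depend on how clients behave when the population is evenly split. SGD almost never observes such a population. A lender can instead use short periods of stricter or looser rules to keep the population split, and test its candidate rule there. Section~\ref{sec:example} quantifies the gain.

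\subsection{Our Contributions}
Let $\pi$ be the invariant density at $\theta^*$. One can write $\tr\Sigma=\int v(x)/\pi(x)\,dx$, where $v(x)$ measures the sensitivity of $\theta^*$ to the transitions out of $x$.

\medskip\noindent\textbf{Informal Statement.} \emph{Let $\nu(x)$ denote the long-run frequency with which a policy is in state $x$ and deploys $\theta^*$. The local minimax value of $n\,\E|\hat\theta_n-\theta^*|^2$ over procedures with budget $b$ is
\[
R_b=\inf\Big\{\int\frac{v(x)}{\nu(x)}\,dx:\ \nu\text{ is achievable and }\int\nu\ge1-b\Big\}.
\]
We have $R_0=\tr\Sigma$. For $b>0$ and fixed dimensions, both $R_b$ and the sample size needed to attain it are polynomial in $1/b$, in the regularity constants, and in the time needed to steer the chain. The mixing time and $\Sigma$ can be exponential in these quantities.}
\medskip

The proofs address three difficulties.
\begin{itemize}
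\item The usual analysis bounds the solution of the Poisson equation, whose size is governed by the mixing time. We bound its one-step increments multiplied by the invariant density. This product is polynomially bounded and is Lipschitz in the kernel (Lemmas~\ref{lm:kac} and~\ref{lm:stable}).
\item The root $\theta^*$, the Jacobian $A$, the kernel and the way to steer are all unknown, and the deployments form a continuum. We learn all four in $o(n)$ steps, without waiting for any $P_\theta$ to mix.
\item The lower bound must hold for biased estimators and arbitrary deployment rules, whose sampling frequencies may depend on the instance and need not converge. We combine perturbations localized near $\theta^*$ with a minimax exchange between the perturbation and the frequencies.
\end{itemize}

\subsection{Prior works on inference and efficiency for SGD}
Work after \citet{roy} has sharpened the estimation of $\Sigma$. For independent data, \citet{wei} and \citet{ni} obtain faster rates, and \citet{ni} and \citet{belomestny} prove lower bounds for estimators that see one SGD trajectory. These results take SGD and the target $\Sigma$ as given. The closest optimality theorem is that of \citet{cutler}, who prove that averaging is locally minimax for memoryless decision-dependent data. Our results show that this conclusion can fail with one step of memory, and they give the bound that replaces it.

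The closest work in method is \citet{glynn}. They compare the steady-state rewards of two fixed finite chains, and they observe that one chain can drive the system to states where samples of the other are needed, with unbounded gains. They characterize the best design for the maximum likelihood estimator, among policies with convergent frequencies, by a convex program of the same form as ours. The idea of steering for variance reduction and the form of the program are due to them. Their results are asymptotic, and they leave finite horizons open. Here the kernel of interest is indexed by an unknown root in a continuum, the state may be continuous, the lower bound covers all procedures and budgets, and the upper bound is finite-sample and free of the mixing time. Related design problems for controlled chains appear in \citet{tarbouriech} and \citet{mutny}. For a known target density, oversampling bottleneck states is the principle of umbrella sampling \citep{dinner}.

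Several tools are adapted from elsewhere. The identity \eqref{eq:identity} is a form of the perturbation formula of \citet{schweitzer}, and for finite chains Lemma~\ref{lm:stable}(a) follows from \citet{ocinneide}. Our exploration scheme follows the known-state idea of \citet{kearns}, with a likelihood argument as in \citet{agarwal}. The final correction is doubly robust in the sense of \citet{kallus}. The lower bound uses the van Trees method \citep{gill}.

\section{Main Results}\label{sec:main}
The state space is $\cX=\{1,\dots,N\}\times[0,1]^m$ with $m\ge0$. It carries the product $dx$ of counting and Lebesgue measure, so each \emph{cell} $\cX_i=\{i\}\times[0,1]^m$ has mass one. The case $m=0$ gives finite chains, and $N=1$ gives chains on a cube. Fix a strongly connected aperiodic directed graph on $\{1,\dots,N\}$, with loops allowed. Write $x\to y$ if it has an edge from the cell of $x$ to the cell of $y$.

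Fix an integer $\Lambda\ge\max(2,N)$. Let $\cP$ be the set of transition densities $p$ with
\[
\Lambda^{-1}\le p(x,y)\le\Lambda\ \text{ if }x\to y,\qquad p(x,y)=0\ \text{ otherwise}.
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, and $g_\theta=\nabla F(\theta,\cdot)$.

\begin{assumption}\label{as:kernel}
Each $P_\theta$ has a density $p_\theta\in\cP$. The maps $\theta\mapsto p_\theta(x,y)$ and $\theta\mapsto g_\theta(x)$ are $C^2$, with derivatives of orders $0,1,2$ bounded by $\Lambda$. If $m\ge1$, then on each product of two cells $p_\theta(x,y)$ has continuous partial derivatives in $(x,y)$ up to order $60m$, bounded by $\Lambda$.
\end{assumption}

\begin{assumption}\label{as:root}
The diameter of $\Theta$ is at most $\Lambda$, and $\langle h(\theta)-h(\theta'),\theta-\theta'\rangle\ge\Lambda^{-1}|\theta-\theta'|^2$ on $\Theta$. The function $h$ has a zero $\theta^*$ at distance at least $\Lambda^{-1}$ from the boundary of $\Theta$.
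\end{assumption}

\begin{assumption}\label{as:steer}
For each $i$ there is a measurable map $a_i:\cX\to\Theta$ such that, when $\theta_k=a_i(x_k)$, the expected time to reach $\cX_i$ is at most $\Lambda$ from every starting point.
\end{assumption}

An \emph{instance} is a family $p=(p_\theta)_{\theta\in\Theta}$. The learner knows $\cX$, the graph, $\Theta$, $F$ and $\Lambda$. It does not know $p$ or the maps $a_i$.

\begin{remark}[On the assumptions]
Assumption~\ref{as:steer} bounds the diameter in the sense of \citet{jaksch}. Given Assumption~\ref{as:kernel}, it always holds after enlarging $\Lambda$, so it matters only for finite-sample bounds. The mixing time of $P_{\theta^*}$ can be exponential in $\Lambda$. Our conditions on the kernel are narrower than the drift conditions of \citet{roy}, which allow unbounded data. We have not optimized the order $60m$.
\end{remark}

Let $p\in\cP$ have operator $P$ and invariant density $\pi$. For bounded $f$, define
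\begin{align}\label{eq:phi}
\begin{aligned}
U=U[p,f]&:=\textstyle\sum_{k\ge1}P^k(f-\pi(f)),\\
\varphi[p,f](x,y)&:=\pi(x)\big\{f(y)-\pi(f)+U(y)-U(x)\big\}\one\{x\to y\}.
\end{aligned}
\end{align}
Since $U=P(f-\pi(f)+U)$, we have $\int\varphi[p,f](x,y)p(x,y)\,dy=0$ for every $x$.

Fix a matrix $H$ with $d$ columns and $\|H\|_2\le1$. The target is $H\theta^*$. Unless another density is specified, $\pi$ means $\pi_{\theta^*}$. Set
\[
\psi:=A^{-1}\varphi[p_{\theta^*},g_{\theta^*}],\qquad v(x):=\int|H\psi(x,y)|^2p_{\theta^*}(x,y)\,dy .
\]
The expression in braces in \eqref{eq:phi} is the martingale increment whose stationary covariance is $S$. Hence $\tr(H\Sigma H^\top)=\int v/\pi$.

A \emph{policy} is a Markov kernel $\kappa(x,d\theta)$. It induces the density $p_\kappa(x,y)=\int p_\theta(x,y)\kappa(x,d\theta)$, which lies in $\cP$ and has an invariant density $\pi_\kappa$. Its \emph{allocation} is $\nu_\kappa(x):=\pi_\kappa(x)\kappa(x,\{\theta^*\})$. With the convention $0/0=0$, define
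\begin{align}\label{eq:Rb}
\cN_b:=\Big\{\nu_\kappa:\int\nu_\kappa\ge1-b\Big\},\qquad R_b=R_b(p):=\inf_{\nu\in\cN_b}\int\frac{v(x)}{\nu(x)}\,dx .
\end{align}
This is a convex program by Lemma~\ref{lm:alloc}, and $R_b\le R_0=\tr(H\Sigma H^\top)$. Policies, allocations and $\cN_b$ are defined in the same way for any \emph{menu}, meaning a measurable family of densities in $\cP$ with one distinguished index in the role of $\theta^*$.

Algorithm~\ref{alg} uses $\eps=n^{-0.4}$, $\delta=n^{-1/(50d)}$ and a $\delta$-net $\cG\subset\Theta$ with at most $(3\Lambda/\delta)^d$ points. It calls a subroutine $\textsc{Learn}(\theta)$, specified in Appendix~\ref{app:learn}, which spends $N\lceil n^{0.9}\rceil$ steps and returns estimates $\hat p_a\in\cP$ for $a\in\cG\cup\{\theta\}$. We write $\hat h(\theta)$ for the mean of $g_\theta$ under the invariant law of $\hat p_\theta$, and $\Pi$ for projection onto $\Theta$.

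\begin{algorithm}[t]
\caption{Steered estimation with budget $b$}\label{alg}
\begin{enumerate}[leftmargin=*]
\item \textbf{Locate.} From any $\vartheta_0\in\Theta$, run $\lceil n^{0.02}\rceil$ iterations of $\vartheta_{j+1}=\Pi(\vartheta_j-n^{-0.01}\hat h(\vartheta_j))$, calling \textsc{Learn} once per iteration. Call the result $\tth$.
\item \textbf{Linearize.} Call \textsc{Learn} at $\tth$ and at $\Pi(\tth+\sqrt\eps e_l)$ for $l=1,\dots,d$. Let $\hat A$ have columns $\{\hat h(\Pi(\tth+\sqrt\eps e_l))-\hat h(\tth)\}/\sqrt\eps$. Reset $\hat A=I$ unless $\hat A$ is invertible with $\|\hat A^{-1}\|_2\le2\Lambda$. Using the call at $\tth$, set
\[
\hat\psi=\hat A^{-1}\varphi[\hat p_\tth,g_\tth],\qquad \hat\Gamma(x)=\int(\hat\psi\hat\psi^\top\hat p_\tth)(x,y)\,dy,\qquad \hat v=\tr(H\hat\Gamma H^\top).
\]
\item \textbf{Plan.} Let $\hat\cN_b$ be the allocation set of the menu $(\hat p_a)_{a\in\cG\cup\{\tth\}}$ with distinguished index $\tth$. Choose a policy $\kappa$ whose allocation $\hat\nu$ minimizes $\int\hat v/\hat\nu$, to within $\delta$, subject to $\hat\nu\in\hat\cN_b$ and $\hat\nu\ge\delta$. If there is none, deploy $\tth$ until time $n$ and return $(\tth,I)$.
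\item \textbf{Run.} For the remaining $n_1$ steps, draw $\theta_k\sim\kappa(x_k,\cdot)$. Summing over these steps, return
\[
\hat\theta_n=\tth-\hat A^{-1}\hat h(\tth)-\frac1{n_1}\sum_k\one\{\theta_k=\tth\}\frac{\hat\psi(x_k,x_{k+1})}{\hat\nu(x_k)},\qquad \hat\Sigma_n=\int\frac{\hat\Gamma(x)}{\hat\nu(x)}\,dx .
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}[Attainability without mixing]\label{th:upper}
Let Assumptions~\ref{as:kernel}--\ref{as:steer} hold and let $b\in(0,1]$. There is $C=C(d,m)$ such that $R_b\le\Lambda^C/b$, and such that Algorithm~\ref{alg} has the following properties for all $n\ge(\Lambda/b)^C$, with $\epsilon_n:=(\Lambda/b)^Cn^{-1/(100d)}$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $n\,\E|H(\hat\theta_n-\theta^*)|^2\le R_b+\epsilon_n$.
\item The expected fraction of steps with $|\theta_k-\theta^*|>\epsilon_n$ is at most $b+\epsilon_n$.
\item Let $\mathcal D$ denote the data of steps 1--2. With probability at least $1-n^{-3}$,
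\[
|\tr(H\hat\Sigma_nH^\top)-R_b|\le\epsilon_n,\qquad \big\|\hat\Sigma_n-n\,\E[(\hat\theta_n-\theta^*)(\hat\theta_n-\theta^*)^\top\mid\mathcal D]\big\|_2\le\epsilon_n .
\]
\item If $H$ has one row and $R_b>0$, the interval $H\hat\theta_n\pm z_{1-\alpha/2}(H\hat\Sigma_nH^\top/n_1)^{1/2}$ covers $H\theta^*$ with probability within $(1+R_b^{-1})\epsilon_n$ of $1-\alpha$, for every $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Step 4 takes all but $O(n^{0.92})$ of the observations and updates a single vector in $\R^d$. For $m=0$, step 3 is a finite-dimensional convex program. The theorem concerns sample size, and we make no claim about the computational cost of steps 1--3. The exponents were chosen to keep the proof short.
\end{remark}

Let $\cB_\rho(p)$ be the set of instances $q$ that satisfy Assumptions~\ref{as:kernel}--\ref{as:steer} with $2\Lambda$ in place of $\Lambda$ and have $\sup_\theta\|q_\theta-p_\theta\|_\infty\le\rho$.

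\begin{theorem}[Exact local minimax risk]\label{th:lower}
Let $p$ satisfy Assumptions~\ref{as:kernel}--\ref{as:steer} and let $b\in[0,1]$. For every $\rho>0$, every sequence of procedures with budget $b$ on $\cB_\rho(p)$ satisfies
\begin{align}\label{eq:lower}
\liminf_{n\to\infty}\ \sup_{q\in\cB_\rho(p)}n\,\E_q|H(\hat\theta_n-\theta^*(q))|^2\ge R_b(p).
\end{align}
Conversely, one sequence of procedures, which does not depend on $p$, has budget $b$ on every $\cB_\rho(p)$ and satisfies
\begin{align}\label{eq:match}
\lim_{\rho\downarrow0}\ \limsup_{n\to\infty}\ \sup_{q\in\cB_\rho(p)}n\,\E_q|H(\hat\theta_n-\theta^*(q))|^2=R_b(p).
\end{align}
\end{theorem}

The case $b=0$ says that $\Sigma$ is optimal among all procedures whose deployments converge. The next result says when a positive budget helps. Let $\sigma^2=v/\pi^2$, so that $\pi(\sigma^2)=R_0$, and let $w=\sum_{k\ge0}P_{\theta^*}^k(\sigma^2-R_0)$.

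\begin{theorem}[When averaged SGD is efficient]\label{th:bellman}
Let Assumptions~\ref{as:kernel}--\ref{as:steer} hold. If
\begin{align}\label{eq:bellman}
P_\theta w(x)-w(x)\le\tr(H\Sigma H^\top)\qquad\text{for all }x\in\cX,\ \theta\in\Theta,
\end{align}
then $R_b=\tr(H\Sigma H^\top)$ for all $b$. Otherwise $R_b<\tr(H\Sigma H^\top)$ for every $b>0$.
\end{theorem}

\begin{remark}
The left side of \eqref{eq:bellman} is the gain from one steering step, and the right side is the value of the sample that this step gives up. If $P_\theta$ does not depend on $\theta$, the left side is $R_0-\sigma^2(x)$. If the data are memoryless, then $\sigma^2$ is constant and $w=0$. This recovers both classical cases.

The inequality can fail with two states and fast mixing. Take $d=H=1$, states $0,1$ with $g_{\theta^*}(0)\ne g_{\theta^*}(1)$, and $p_{\theta^*}(0,1)=0.05$, $p_{\theta^*}(1,0)=0.5$. Then $\sigma^2(x)$ is proportional to $p_{\theta^*}(x,0)p_{\theta^*}(x,1)$, and \eqref{eq:bellman} at $x=0$ reads $p_\theta(0,1)\le29/162$. So SGD is inefficient as soon as some deployment raises this probability to $0.2$.
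\end{remark}

\section{Example: Strategic Agents at a Tipping Point}\label{sec:example}
We return to Section~\ref{sec:motivation}. Let $\cX=\{-M,\dots,M\}$ with $M\ge2$, $\Theta=[-1,1]$, $H=1$ and $F(\theta,x)=\frac12(\theta+x/M)^2$. From $x$ the chain moves up by one with probability
\[
u_\theta(x)=\tfrac12+\tfrac18\sgn(x)+\tfrac14\theta,
\]
and down by one otherwise. A move that would leave $\cX$ is cancelled. Call this instance $p^0$. Fix a smooth $\chi_0:\R\to[0,1]$ supported in $[-\frac18,\frac18]$ with $\chi_0(0)=1$. Let $p^t$ be the instance in which $u_\theta(0)$ is increased by $t\chi_0(\theta)$.

\begin{theorem}[Exponential separation]\label{th:example}
There are absolute constants $C,t_0>0$ such that the following hold.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For $0\le t\le t_0$, the instance $p^t$ satisfies Assumptions~\ref{as:kernel}--\ref{as:steer} with $\Lambda=CM$.
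\item For $p^0$ and every $b\in(0,1]$,
\[
\Sigma\ge\frac{(5/3)^{M-1}}{196M^2},\qquad R_b\le\frac Cb .
\]
\item For $\eta>0$ and $\gamma\in(0,1]$ there are $c>0$ and $t\in(0,t_0]$, not depending on $M$, with the following property. If $n\le e^{cM}$, every procedure whose deployments obey $|\theta_k-\theta_{k-1}|\le\eta(k^{-\gamma}+M^{-1})$ satisfies
\[
\max_{q\in\{p^0,p^t\}}\mathbb P_q\big(|\hat\theta_n-\theta^*(q)|\ge c/M\big)\ge\tfrac14 .
\]
\end{enumerate}
\end{theorem}

Part (c) covers projected SGD with polynomially decaying step sizes, or with a constant step size of order $1/M$, followed by any processing of its iterates and data. Such a method needs exponentially many observations to reach accuracy $c/M$ reliably on both instances. By part (a) and Theorem~\ref{th:upper}, Algorithm~\ref{alg} needs polynomially many, even with a budget of one percent.

\section{Conclusion and Future Work}
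Under state-dependent Markovian sampling, the covariance of averaged SGD is the efficiency bound for learners that stay near the equilibrium. The bound for a general budget is $R_b$. It can be exponentially smaller, and it can be attained, with confidence intervals, at sample sizes far below the mixing time.

Our procedure observes the whole Markov state and knows the horizon. It would be useful to know how much of the gain survives when the state is only partly observed, and how little smoothness suffices for continuous states. Unbounded data and a model-free recursion that attains $R_b$ are also left open.

\appendix

\section{Auxiliary results from literature}
The graph is strongly connected and aperiodic. Hence there is $L_0$ such that the $L_0$-step density of every $p\in\cP$ is at least $\Lambda^{-L_0}$. This Doeblin condition gives the first result.

\begin{lemma}[{\citealp[Chapters 10 and 16]{meyn}}]\label{lm:ergodic}
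Every $p\in\cP$ has a unique invariant law. Its density, in the version with $\pi(y)=\int\pi(x)p(x,y)\,dx$ for all $y$, lies in $[\Lambda^{-L_0},\Lambda]$. The operator $P^{L_0}$ contracts total variation by the factor $1-\Lambda^{-L_0}$. So, uniformly over $\cP$ and over laws $\mu$,
\begin{align}\label{eq:doeblin}
\|\mu-\pi\|_{TV}\le L_0\Lambda^{L_0}\|\mu-\mu P\|_{TV}.
\end{align}
If $T=\min\{k\ge1:x_k\in\cX_i\}$ and $f\ge0$, then $\int_{\cX_i}\pi(x)\,\E_x\sum_{k=1}^Tf(x_k)\,dx=\pi(f)$ (Kac's formula).
\end{lemma}
The exponential constant in \eqref{eq:doeblin} is used only in the asymptotic lower bound.

\begin{lemma}[{\citealp[Theorem 2.7.1]{vdv}; \citealp{nirenberg}}]\label{lm:holder}
Let $m\ge1$. The ball of radius $\Lambda$ in $C^{60m}([0,1]^{2m})$ has a uniform $\tau$-net whose log-cardinality is at most $C_m(\Lambda/\tau)^{1/30}$. Moreover $\|f\|_\infty\le C_m\|f\|_{C^{60m}}^{1/61}\|f\|_{L^2}^{60/61}$ on this cube.
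\end{lemma}

\begin{lemma}[\citealp{haeusler}]\label{lm:be}
Let $X_k$ be martingale differences and let $V^2$ be the sum of their conditional variances. The Kolmogorov distance from $\sum_kX_k$ to $N(0,1)$ is at most $C(\sum_k\E X_k^4+\E|V^2-1|^2)^{1/5}$, with $C$ absolute.
\end{lemma}

\begin{lemma}[\citealp{sion}]\label{lm:sion}
Let $\mathcal C,\cN$ be convex subsets of topological vector spaces, with $\mathcal C$ compact. If $\Phi(c,\nu)$ is concave and upper semicontinuous in $c$, and convex and lower semicontinuous in $\nu$, then $\sup_c\inf_\nu\Phi=\inf_\nu\sup_c\Phi$.
\end{lemma}

\section{Proof details for Theorem~\ref{th:upper}}\label{app:upper}
We first state four lemmas, which are proved in Appendix~\ref{app:lemmas}. In them, $K$ denotes a power of $\Lambda$ whose exponent depends only on $(d,m)$ and may change from line to line. Both $a\lesssim a'$ and $a=O(a')$ mean $|a|\le Ka'$. In the proof of Theorem~\ref{th:upper}, $K$ is such a power of $\Lambda/b$.

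\begin{lemma}\label{lm:kac}
Let $p\in\cP$ have invariant density $\pi$, let $f$ be bounded, and let $U,\varphi$ be as in \eqref{eq:phi}. Then
\[
\pi(x)|U(y)-U(x)|\le4\Lambda^7\pi(|f|)\ \text{ for }x\to y,\qquad \|\varphi\|_\infty\lesssim\|f\|_\infty,\qquad\iint|\varphi|\lesssim\pi(|f|).
\]
From any starting point, $\big\|\ell^{-1}\sum_{k<\ell}f(x_k)-\pi(f)\big\|_{L^2}\lesssim\|f\|_\infty/(\sqrt\ell\,\inf\pi)$.
\end{lemma}

\begin{lemma}\label{lm:stable}
Let $p,p'\in\cP$ have invariant densities $\pi,\pi'$, with $\Delta=\|p'-p\|_\infty\le1/K$. For bounded $f$:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\|\pi'/\pi-1\|_\infty\lesssim\Delta$;
\item $\pi'(f)-\pi(f)=\iint\varphi[p,f]\,(p'-p)+O(\Delta^2\|f\|_\infty)$;
\item $\|\varphi[p',f]-\varphi[p,f]\|_\infty\lesssim\Delta\|f\|_\infty$.
\end{enumerate}
Consequently, under Assumption~\ref{as:kernel}, $h(\theta')=h(\theta)+\nabla h(\theta)(\theta'-\theta)+O(|\theta'-\theta|^2)$ on $\Theta$, where
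\begin{align}\label{eq:jacobian}
\nabla h(\theta)=\iint\varphi[p_\theta,g_\theta]\,(\nabla_\theta p_\theta)^\top+\pi_\theta(\nabla_\theta g_\theta)=O(1).
\end{align}
\end{lemma}

\begin{lemma}\label{lm:alloc}
Let $b\in[0,1]$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item The allocations of a menu form a convex set.
\item Let $(q_a)$ and $(q'_a)$ be menus. Suppose that a measurable map $\iota$ sends distinguished index to distinguished index and satisfies $\|q_a-q'_{\iota(a)}\|_\infty\le\Delta$ for all $a$. Then for each $\nu\in\cN_b$ there is $\nu'\in\cN'_b$ with $\nu'\ge(1-K\Delta)\nu$.
\item Under Assumptions~\ref{as:kernel}--\ref{as:steer}, some $\nu^\circ\in\cN_b$ satisfies $\nu^\circ\ge b/(2\Lambda^4)$ everywhere.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:learn}
Let Assumptions~\ref{as:kernel}--\ref{as:steer} hold and $n\ge K$. Given the past, a call to $\textsc{Learn}(\theta)$ achieves $\max_{a\in\cG\cup\{\theta\}}\|\hat p_a-p_a\|_\infty\le\eps$ with probability at least $1-n^{-4}$.
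\end{lemma}

The outputs of \textsc{Learn} lie in a fixed finite set. Each choice in Algorithm~\ref{alg} is therefore made for finitely many possible inputs and is measurable.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Assumption~\ref{as:root} gives $\|A^{-1}\|_2\le\Lambda$, so Lemma~\ref{lm:kac} bounds $v$ by a power of $\Lambda$. Lemma~\ref{lm:alloc}(c) then gives $R_b\le\Lambda^C/b$.

Steps 1--2 use $n-n_1\lesssim n^{0.92}$ observations. With probability at least $1-n^{-3}$, every call to \textsc{Learn} achieves the accuracy of Lemma~\ref{lm:learn}. We condition on $\mathcal D$ and work on this event until the last part of the proof. Note that $n^{-0.02}\le\delta\le1/K$.

\medskip\noindent\textbf{1. The pilot estimates.}
By Lemma~\ref{lm:stable}, each evaluation satisfies $|\hat h-h|\lesssim\eps$. Put $\gamma=n^{-0.01}$. Strong monotonicity and \eqref{eq:jacobian} give, for $n\ge K$,
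\[
|\vartheta-\theta^*-\gamma h(\vartheta)|^2\le(1-2\gamma/\Lambda+K\gamma^2)|\vartheta-\theta^*|^2\le(1-\gamma/\Lambda)|\vartheta-\theta^*|^2 .
\]
Thus $|\vartheta_{j+1}-\theta^*|\le(1-\gamma/(2\Lambda))|\vartheta_j-\theta^*|+K\gamma\eps$. Iterating,
\[
|\tth-\theta^*|\le\Lambda e^{-n^{0.01}/(2\Lambda)}+K\eps\lesssim\eps .
\]
The points $\tth+\sqrt\eps e_l$ therefore lie in $\Theta$. Expanding $h$ at $\theta^*$ gives $\|\hat A-A\|_2\lesssim\sqrt\eps$, so $\hat A$ is not reset. The same expansion, Lemma~\ref{lm:stable}(c) and the linearity of $\varphi$ in $f$ give
\begin{align}\label{eq:pilot}
|\tth-\theta^*-\hat A^{-1}h(\tth)|\lesssim\eps^{3/2},\qquad\|\hat v-v\|_\infty\lesssim\sqrt\eps .
\end{align}

\medskip\noindent\textbf{2. The planned allocation.}
Choose $\nu^\sharp\in\cN_b$ with $\int v/\nu^\sharp\le R_b+\delta$, and put $\nu=(1-\sqrt\delta)\nu^\sharp+\sqrt\delta\,\nu^\circ\in\cN_b$. Then $\nu\ge\sqrt\delta/K$ and $\int v/\nu\le R_b+K\sqrt\delta$.

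Map $\theta^*$ to $\tth$, and every other $\theta$ to a nearest point of $\cG$. Corresponding true and estimated densities differ by $O(\delta)$. Lemma~\ref{lm:alloc}(b) gives $\nu'\in\hat\cN_b$ with $\nu'\ge(1-K\delta)\nu\ge\delta$. So step 3 is feasible, and \eqref{eq:pilot} gives $\int\hat v/\hat\nu\le\int\hat v/\nu'+\delta\le R_b+K\sqrt\delta$.

In the other direction, map $\tth$ to $\theta^*$ and fix the other grid points. Some element of $\cN_b$ is then at least $(1-K\eps)\hat\nu$, so $R_b\le(1+K\eps)(\int\hat v/\hat\nu+K\sqrt\eps/\delta)$. Together,
\begin{align}\label{eq:value}
\tr(H\hat\Sigma_nH^\top)=\int\hat v/\hat\nu=R_b+O(\sqrt\delta).
\end{align}

\medskip\noindent\textbf{3. Martingale expansion.}
During step 4, $(x_k)$ is a Markov chain with density $p_\kappa\in\cP$. Let $\hat\pi_\kappa$ be the invariant density of $\kappa$ under the estimated menu. Then $\hat\pi_\kappa\ge\hat\nu\ge\delta$, and Lemma~\ref{lm:stable}(a) gives
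\begin{align}\label{eq:ratio}
\pi_\kappa/\hat\pi_\kappa=1+O(\eps),\qquad\pi_\kappa\ge\delta/2 .
\end{align}
Let $\xi_k$ be the summand in $\hat\theta_n$. We have $\kappa(x,\{\tth\})=\hat\nu(x)/\hat\pi_\kappa(x)$ and $\int\hat\psi\,\hat p_\tth\,dy=0$. So the conditional mean of $\xi_k$, given the history up to $x_k$, is $f(x_k)$ with
\[
f(x)=\frac1{\hat\pi_\kappa(x)}\int\hat\psi(x,y)(p_\tth-\hat p_\tth)(x,y)\,dy=O(\eps/\delta).
\]
By \eqref{eq:ratio}, and by Lemma~\ref{lm:stable}(b) applied at $\hat p_\tth$,
\[
\pi_\kappa(f)=\iint\hat\psi\,(p_\tth-\hat p_\tth)+O(\eps^2)=\hat A^{-1}\{h(\tth)-\hat h(\tth)\}+O(\eps^2).
\]
By Lemma~\ref{lm:kac}, the average of $f(x_k)$ is within $O(\eps\delta^{-2}n^{-1/2})$ of $\pi_\kappa(f)$ in $L^2$. With the martingale differences $D_k=\xi_k-f(x_k)=O(1/\delta)$, \eqref{eq:pilot} now yields
\begin{align}\label{eq:expansion}
\hat\theta_n-\theta^*=-\frac1{n_1}\sum_kD_k+\zeta_n,\qquad\|\zeta_n\|_{L^2}\lesssim n^{-0.6}.
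\end{align}
The conditional covariance of $D_k$ is $G(x_k)$, where
\[
G(x)=\frac1{\hat\pi_\kappa(x)\hat\nu(x)}\int(\hat\psi\hat\psi^\top p_\tth)(x,y)\,dy-f(x)f(x)^\top=O(\delta^{-2}).
\]
By \eqref{eq:ratio}, $\pi_\kappa(G)=\hat\Sigma_n+O(\eps\delta^{-2})$. Applying Lemma~\ref{lm:kac} to the entries of $G$ gives
\begin{align}\label{eq:qv}
\Big\|\frac1{n_1}\sum_kG(x_k)-\hat\Sigma_n\Big\|_{L^2}\lesssim\eps\delta^{-2}+\delta^{-3}n^{-1/2}\lesssim n^{-0.36}.
\end{align}

\medskip\noindent\textbf{4. The four claims.}
We have $\|\hat\Sigma_n\|_2\lesssim1/\delta$ and $n/n_1=1+O(n^{-0.08})$. So \eqref{eq:expansion} and \eqref{eq:qv} give
\[
n\,\E[(\hat\theta_n-\theta^*)(\hat\theta_n-\theta^*)^\top\mid\mathcal D]=\hat\Sigma_n+O(n^{-0.06}).
\]
With \eqref{eq:value} and $\sqrt\delta=n^{-1/(100d)}$, this proves (c). The bound $|\hat\theta_n-\theta^*|\lesssim1/\delta$ holds even when \textsc{Learn} fails. The failure event thus adds $O(n^{-2}\delta^{-2})$ to the scaled risk, and (a) follows.

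By \eqref{eq:ratio}, the stationary probability of deploying $\tth$ is at least $1-b-K\eps$. Lemma~\ref{lm:kac}, applied to $\kappa(\cdot,\{\tth\})$, shows that the expected frequency in step 4 differs from it by $O(\delta^{-1}n^{-1/2})$. Since $|\tth-\theta^*|\lesssim\eps$ and $n-n_1\lesssim n^{0.92}$, we obtain (b).

For (d), put $\hat\sigma^2=H\hat\Sigma_nH^\top$. The claim is trivial if $R_b\lesssim\sqrt\delta$, so by \eqref{eq:value} we may assume $\hat\sigma^2\ge R_b/2$. Lemma~\ref{lm:be} with $X_k=HD_k/(\hat\sigma\sqrt{n_1})$ and \eqref{eq:qv} give Kolmogorov distance $O((\hat\sigma^{-4}n^{-0.72})^{1/5})$. By Chebyshev's inequality, adding a variable of $L^2$ norm $\tau$ increases the distance to $N(0,1)$ by at most $2\tau^{2/3}$. By \eqref{eq:expansion}, here $\tau\lesssim n^{-0.1}/\hat\sigma$. The total is $O((1+R_b^{-1})n^{-1/15})$, which proves (d).
\end{proof}

\section{Proofs of the lemmas used in Theorem~\ref{th:upper}}\label{app:lemmas}

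\begin{proof}[Proof of Lemma~\ref{lm:kac}]
The equation $\pi(y)=\int\pi(x)p(x,y)\,dx$ and the bounds on $p$ give
\begin{align}\label{eq:harnack}
\Lambda^{-2}\pi(\cX_i)\le\pi(x)\le\Lambda^2\pi(\cX_i)\ \text{ for }x\in\cX_i,\qquad\pi(x)\le\Lambda^3\pi(y)\ \text{ for }x\to y .
\end{align}
We also use the following comparison. If $y,y'$ lie in the same cell, the law of $(x_1,x_2,\dots)$ started from $y$ is at most $\Lambda^2$ times its law started from $y'$.

Fix a cell $\cX_i$ and let $T$ be as in Lemma~\ref{lm:ergodic}. Put $f_0=f-\pi(f)$ and $W(y)=\E_y\sum_{k=1}^T|f_0(x_k)|$. Kac's formula and the comparison give
\[
\sup_{\cX_i}W\le W_0:=2\Lambda^2\pi(|f|)/\pi(\cX_i).
\]
The process $\sum_{j=1}^kf_0(x_j)+U(x_k)$ is a martingale with bounded increments, and $\E_yT<\infty$. Optional stopping gives $|U(y)-\E_yU(x_T)|\le W(y)$.

Let $\omega=\sup_{x,x'\in\cX_i}|U(x)-U(x')|$. By the comparison, the laws of $x_T$ from two points of $\cX_i$ share mass at least $\Lambda^{-2}$. So $\omega\le2W_0+(1-\Lambda^{-2})\omega$, that is, $\omega\le2\Lambda^2W_0$.

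Now let $x\in\cX_i$ and $x\to y\in\cX_j$ with $j\ne i$. Then $W(x)\ge\int_{\cX_j}p(x,y')W(y')\,dy'\ge\Lambda^{-3}W(y)$. Whether or not $j=i$, we conclude that
\[
|U(y)-U(x)|\le\Lambda^3W_0+\omega\le2\Lambda^3W_0 .
\]
With \eqref{eq:harnack}, this is the first claim. It implies $|\varphi(x,y)|\lesssim\pi(y)|f(y)|+\pi(|f|)$, which gives both bounds on $\varphi$.

Any two points are joined by a path of at most $N$ arrows, so $U$ has oscillation $O(\|f\|_\infty/\inf\pi)$. The last claim follows from the orthogonality of the increments of the martingale above.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:stable}]
Write $U,\varphi$ for the objects attached to $(p,f)$, and $U',\varphi'$ for those attached to $(p',f)$. Put
\[
r(x):=\int\{f(y)-\pi(f)+U(y)-U(x)\}\,p'(x,y)\,dy=\frac1{\pi(x)}\int\varphi(x,y)(p'-p)(x,y)\,dy .
\]
Integrating against the invariant density $\pi'$ gives
\begin{align}\label{eq:identity}
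\pi'(f)-\pi(f)=\pi'(r)=\iint\frac{\pi'(x)}{\pi(x)}\,\varphi(x,y)(p'-p)(x,y)\,dx\,dy .
\end{align}
Let $\varrho=\operatorname{ess\,sup}\pi'/\pi$, which is finite. By Lemma~\ref{lm:kac}, $|\pi'(f)-\pi(f)|\le K\varrho\Delta\,\pi(|f|)$ for all bounded $f$. Taking indicators, $|\pi'/\pi-1|\le K\varrho\Delta$ almost everywhere. In particular $\varrho\le1+K\varrho\Delta$, so $\varrho\le2$ once $K\Delta\le\frac12$. This proves (a) almost everywhere. The invariance equations and $|p'-p|\le\Lambda\Delta p$ extend it to every point. Part (b) follows from (a) and \eqref{eq:identity}.

For (c), the difference $D=U'-U$ satisfies $D-P'D=r-\pi'(r)$. Bounded solutions are unique up to constants, so $D=r+U[p',r]+\text{constant}$. We have $\pi'(x)|r(x)|\lesssim\Delta\|f\|_\infty$ for all $x$, and hence $\pi'(|r|)\lesssim\Delta\|f\|_\infty$. Lemma~\ref{lm:kac} and \eqref{eq:harnack} for $p'$ then give $\pi'(x)|D(y)-D(x)|\lesssim\Delta\|f\|_\infty$ for $x\to y$. For such pairs,
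\[
\varphi'(x,y)-\varphi(x,y)=\Big(\frac{\pi'(x)}{\pi(x)}-1\Big)\varphi(x,y)+\pi'(x)\{\pi(f)-\pi'(f)+D(y)-D(x)\},
\]
which proves (c).

Finally, write $h(\theta')-h(\theta)=(\pi_{\theta'}-\pi_\theta)(g_\theta)+\pi_{\theta'}(g_{\theta'}-g_\theta)$. If $|\theta'-\theta|\le1/K$, apply (a), (b) and Taylor's formula for $p_\theta$ and $g_\theta$. Otherwise the expansion holds because all its terms are $O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:alloc}]
(a) Given policies $\kappa_1,\kappa_2$ and $t\in[0,1]$, put $\bar\pi=t\pi_{\kappa_1}+(1-t)\pi_{\kappa_2}$. The policy $\kappa=\{t\pi_{\kappa_1}\kappa_1+(1-t)\pi_{\kappa_2}\kappa_2\}/\bar\pi$ leaves $\bar\pi$ invariant. Its allocation is $t\nu_{\kappa_1}+(1-t)\nu_{\kappa_2}$.

(b) We may assume that $K\Delta<1$. Let $\nu=\nu_\kappa$, and let $\kappa'$ be the image of $\kappa$ under $\iota$. At each state, $\kappa'$ gives the distinguished index at least as much weight as $\kappa$ does. By Lemma~\ref{lm:stable}(a), its allocation satisfies $\nu_{\kappa'}\ge(1-K\Delta)\nu$ and $1-\int\nu_{\kappa'}\le(1+K\Delta)b$. Mix $\nu_{\kappa'}$, with weight $(1+K\Delta)^{-1}$, with the allocation that always uses the distinguished index. The result lies in $\cN_b'$ and has the stated lower bound.

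(c) Deploy $\theta^*$ on $\cX_i$ and $a_i(x)$ elsewhere. The expected return time to $\cX_i$ is at most $1+\Lambda$. By Kac's formula and \eqref{eq:harnack}, the allocation is at least $\Lambda^{-2}/(1+\Lambda)$ on $\cX_i$. Average these $N$ allocations, and mix the average, with weight $b$, with $\pi$.
\end{proof}

\subsection{The subroutine \textsc{Learn} and the proof of Lemma~\ref{lm:learn}}\label{app:learn}
Consider the restrictions to $\cX_i\times\cX$ of those densities in $\cP$ that satisfy the smoothness bound in $(x,y)$ of Assumption~\ref{as:kernel}. Let $\cF_i$ be a finite subset that is a uniform $n^{-0.85}$-net of this class. We can take $\log|\cF_i|\lesssim n^{0.03}$, by Lemma~\ref{lm:holder} if $m\ge1$ and by a volume bound if $m=0$. Put $\cA=\cG\cup\{\theta\}$, so that $|\cA|\lesssim n^{0.02}$.

The subroutine runs $N$ rounds of $T_0=\lceil n^{0.9}\rceil$ steps. It keeps a union $\cK$ of cells whose rows have been estimated, initially empty. A round proceeds as follows.
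\begin{enumerate}[noitemsep]
\item On $\cK$, deploy according to a measurable map $\cK\to\cA$ under which the estimated kernels leave $\cK$ in expected time at most $2\Lambda$ from every point. Use any map if there is none.
\item Outside $\cK$, draw the deployment uniformly from $\cA$.
\item At the end, discard the first step of the round, and let $\cX_i$ be the most visited cell outside $\cK$. For each $a\in\cA$, define $\hat p_a$ on $\cX_i\times\cX$ by maximum likelihood over $\cF_i$, using this round's transitions out of $\cX_i$ with deployment $a$. Add $\cX_i$ to $\cK$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lm:learn}]
We use the following fact about exit times.
\begin{quote}
$(\ast)$ If the expected exit times from $\cK$ are at most $D$, and the density is changed on $\cK\times\cX$ by at most $1/(2ND)$ uniformly, then they are at most $2D$.
\end{quote}
Indeed, let $V$ be the original expected exit time, with $V=0$ outside $\cK$. The new operator satisfies $P'V\le V-\frac12$ on $\cK$, and optional stopping gives the claim.

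Consider a round before which all estimated rows are $\eps$-accurate. By Assumption~\ref{as:steer}, some map $a_j$ leaves $\cK$ in expected time at most $\Lambda$. Rounding it to $\cG$ and passing to the estimates changes the density by at most $\Lambda\delta+\eps$. By $(\ast)$, the map sought in item 1 exists. By $(\ast)$ again, its true expected exit times are at most $4\Lambda$.

So each block of $8\Lambda+1$ consecutive times contains a visit outside $\cK$ with conditional probability at least $\frac12$. Apply Azuma's inequality to these blocks and to the uniform draws. With probability at least $1-n^{-6}$, the selected cell is visited at least $T_0/(K|\cA|)\ge n^{0.88}/K$ times with each deployment $a\in\cA$.

Now fix any cell $\cX_i$ outside $\cK$, any $a\in\cA$ and any $f\in\cF_i$. Let $I_k=\one\{x_k\in\cX_i,\theta_k=a\}$ over the retained steps, and let $\ell=\sum_kI_k$. Put
\[
d_f(x)=1-\int\sqrt{fp_a}(x,y)\,dy\in[0,1],\qquad\bar d_f=\int_{\cX_i}d_f\ge\frac{\|f-p_a\|^2_{L^2(\cX_i\times\cX)}}{8\Lambda}.
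\]
Both of the variables
\[
\exp\sum_kI_k\Big\{\tfrac12\log\frac f{p_a}(x_k,x_{k+1})+d_f(x_k)\Big\},\qquad\exp\sum_kI_k\Big\{\frac{\bar d_f}{2\Lambda^2}-d_f(x_k)\Big\}
\]
are terminal values of supermartingales started at one. For the first, condition on the history up to $(x_k,\theta_k)$ and use $1-z\le e^{-z}$. For the second, condition on the history up to $(x_{k-1},\theta_{k-1})$ and on $I_k=1$. Then $x_k$ has density at least $\Lambda^{-2}$ on $\cX_i$, and $e^{-z}\le1-z/2$ on $[0,1]$.

Markov's inequality and a union bound over $(i,a,f)$ give, with probability at least $1-n^{-6}$,
\[
\frac12\sum_kI_k\log\frac f{p_a}(x_k,x_{k+1})+\frac{\ell\,\bar d_f}{2\Lambda^2}\le Kn^{0.03}\qquad\text{for all }(i,a,f).
\]
The net point nearest to $p_a$ has log-likelihood ratio at least $-\ell\Lambda n^{-0.85}$, and hence so does the maximizer $\hat p_a$. On the selected cell, therefore,
\[
\|\hat p_a-p_a\|_{L^2}^2\lesssim n^{-0.85}+n^{0.03}/\ell\lesssim n^{-0.85}.
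\]
By Lemma~\ref{lm:holder}, or directly if $m=0$, the uniform error there is $O(n^{-0.41})$. This is at most $\eps$ for $n\ge K$. A union bound over the $N$ rounds completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}
In this section, constants in $O(\cdot)$ may depend arbitrarily on the instance. Let $\mathcal L$ be the left side of \eqref{eq:lower}. We may assume that it is finite, and we work along a subsequence on which the risks are finite and converge to $\mathcal L$. Let $\ell$ be the number of rows of $H$.

\medskip\noindent\textbf{1. A local family of instances.}
Let $s:\cX^2\to\R^\ell$ be smooth on each product of cells, and put $s_\theta(x,y)=s(x,y)-\int s(x,y')p_\theta(x,y')\,dy'$. Fix $r>0$ and a smooth $\chi:\R^d\to[0,1]$ that equals one near $\theta^*$ and vanishes for $|\theta-\theta^*|>r$. For $t\in\R^\ell$, set
\[
p^t_\theta=p_\theta\,\{1+\chi(\theta)\,t^\top s_\theta\}.
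\]
We check that $p^t\in\cB_\rho(p)$ for small $|t|$. Assumption~\ref{as:kernel} with $2\Lambda$ is immediate, and Assumption~\ref{as:steer} follows from $(\ast)$. By Lemma~\ref{lm:stable} and \eqref{eq:jacobian}, the mean field $h^t$ and its Jacobian are uniformly within $O(|t|)$ of $h$ and $\nabla h$. So $h^t$ is strongly monotone with constant $1/(2\Lambda)$. The solution $\theta^*(t)$ of its variational inequality on $\Theta$ is within $O(|t|)$ of $\theta^*$. It is therefore an interior zero, and Assumption~\ref{as:root} holds with $2\Lambda$.

Expand the equation $h^t(\theta^*(t))=0$ using Lemma~\ref{lm:stable}(b),(c). Since $\int\psi\,p_{\theta^*}\,dy=0$, we get
\begin{align}\label{eq:shift}
H\theta^*(t)=H\theta^*-Bt+O(|t|^2),\qquad B:=\iint H\psi\,s^\top p_{\theta^*}.
\end{align}

\medskip\noindent\textbf{2. The Bayes risk.}
Fix $L>0$. Let the coordinates of $\sqrt n\,t/L$ be independent, with a fixed $C^1$ density supported in $[-1,1]$ that has finite Fisher information. Below, $\E$ includes this prior. Let $Z$ be the gradient in $t$ of the log joint density of $t$ and the data, given the seed. The deployment rule does not involve $t$, so $Z$ is the prior score plus the martingale $\sum_{k<n}\nabla_t\log p^t_{\theta_k}(x_k,x_{k+1})$.

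Put $Y=-H(\hat\theta_n-\theta^*)-Bt$. Integration by parts in $t$ gives $\E\langle Y,Z\rangle=\tr B$. Hence
\begin{align}\label{eq:vantrees}
n\,\E|Y|^2\ge2\tr B-\E|Z|^2/n .
\end{align}
By \eqref{eq:shift}, $Y=-H(\hat\theta_n-\theta^*(t))+O(1/n)$, so the left side is at most $\mathcal L+o(1)$.

Put $J(x)=\int|s(x,y)|^2p_{\theta^*}(x,y)\,dy$. The terms of $Z$ are orthogonal, and a variance is at most a second moment. Therefore
\begin{align}\label{eq:fisher}
\frac{\E|Z|^2}n\le\frac1n\sum_{k<n}\E\big[\one\{|\theta_k-\theta^*|\le r\}J(x_k)\big]+O(r)+O(L^{-2})+o(1).
\end{align}
Here and in the next step, the constants in $O(\cdot)$ do not depend on $r$, $\chi$, $L$ or $n$, and $o(1)$ refers to $n\to\infty$.

\medskip\noindent\textbf{3. Every procedure is close to an allocation.}
Let $\theta'_k=\theta^*$ if $|\theta_k-\theta^*|\le r$, and $\theta'_k=\theta_k$ otherwise. Draw $k$ uniformly from $\{0,\dots,n-1\}$, and disintegrate the law of $(x_k,\theta_k')$ as $\mu(dx)\kappa(x,d\theta)$. In total variation, the law of $x_{k+1}$ is within $1/n$ of $\mu$ and within $O(r)+o(1)$ of $\mu P_\kappa$, where $P_\kappa$ is formed from the unperturbed instance. By \eqref{eq:doeblin}, $\|\mu-\pi_\kappa\|_{TV}=O(r)+o(1)$.

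The average in \eqref{eq:fisher} is thus $\int\nu_\kappa J+O(r)+o(1)$. Also $|\theta^*(t)-\theta^*|\le r/2$ for large $n$, so the budget condition \eqref{eq:budget} gives $b':=1-\int\nu_\kappa\le b+O(r)+o(1)$.

If $b'\le b$, then $\nu_\kappa\in\cN_b$. If $b'>b$, put $\nu=(b/b')\nu_\kappa+(1-b/b')\pi\in\cN_b$. Since $\|\pi_\kappa-\pi_\kappa P_{\theta^*}\|_{TV}\le b'$, \eqref{eq:doeblin} gives $\|\nu_\kappa-\pi\|_{L^1}=O(b')$. Hence $\|\nu-\nu_\kappa\|_{L^1}=O(b'-b)$. In both cases, the average in \eqref{eq:fisher} is at most $\sup_{\nu\in\cN_b}\int\nu J+O(r)+o(1)$.

Insert this in \eqref{eq:vantrees}, and let $n\to\infty$, then $L\to\infty$ and $r\to0$. We obtain
\begin{align}\label{eq:dual}
\mathcal L\ge2\iint\langle H\psi,s\rangle\,p_{\theta^*}-\sup_{\nu\in\cN_b}\iint\nu(x)|s(x,y)|^2p_{\theta^*}(x,y)\,dx\,dy .
\end{align}

\medskip\noindent\textbf{4. The least favorable direction.}
All allocations and densities are bounded by $\Lambda$, so the right side of \eqref{eq:dual} is continuous in $s\in L^2(dx\,dy)$. By density, \eqref{eq:dual} holds for $s(x,y)=c(x)H\psi(x,y)$ with any bounded measurable $c$. It then reads
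\[
\mathcal L\ge\inf_{\nu\in\cN_b}\Phi(c,\nu),\qquad\Phi(c,\nu):=\int(2c-c^2\nu)\,v .
\]
Fix $\tau>0$. The set $\{0\le c\le1/\tau\}$ is convex and weakly compact in $L^2$. The function $\Phi$ is concave and norm-continuous in $c$, hence weakly upper semicontinuous. It is affine and continuous in $\nu$. Apply Lemma~\ref{lm:sion}, and then take $c=1/(\nu+\tau)$, for which $2c-c^2\nu\ge c$. This gives
\[
\mathcal L\ge\inf_{\nu\in\cN_b}\ \sup_{0\le c\le1/\tau}\Phi(c,\nu)\ge\inf_{\nu\in\cN_b}\int\frac v{\nu+\tau}.
\]
Put $\tau'=\tau/\inf\pi$. For $\nu\in\cN_b$, the allocation $(\nu+\tau'\pi)/(1+\tau')$ lies in $\cN_b$ and is at least $(\nu+\tau)/(1+\tau')$. So $\mathcal L\ge R_b/(1+\tau')$, and letting $\tau\to0$ proves \eqref{eq:lower}.

\medskip\noindent\textbf{5. The matching upper bound.}
Run Algorithm~\ref{alg} with $2\Lambda$ in place of $\Lambda$, using budget $b$ if $b>0$ and budget $1/\log n$ if $b=0$. By Theorem~\ref{th:upper} and the monotonicity of $R_b$ in $b$, this sequence has budget $b$. Its scaled risk is at most $R_b(q)+o(1)$, uniformly in $q\in\cB_\rho(p)$. It remains to show that $\limsup_{\rho\downarrow0}\sup_{q\in\cB_\rho(p)}R_b(q)\le R_b(p)$.

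Let $q\to p$ in this sense. By Lemma~\ref{lm:stable}, the mean fields converge uniformly, so $\theta^*(q)\to\theta^*(p)$. Their quadratic remainders are uniformly bounded, so finite differences show that the Jacobians at the roots converge. By Lemma~\ref{lm:stable}(c), the functions $v$ converge uniformly.

Take a nearly optimal $\nu\in\cN_b$ for $p$. After mixing with a small multiple of $\pi$, it is bounded below. Apply Lemma~\ref{lm:alloc}(b) with the map that sends $\theta^*(p)$ to $\theta^*(q)$ and fixes all other points. This gives feasible allocations for $q$ that are at least $(1-o(1))\nu$. The claim follows, and with \eqref{eq:lower} it proves \eqref{eq:match}. \qed

\section{Proof of Theorem~\ref{th:bellman}}
For any policy $\kappa$, stationarity gives $\iint(P_\theta w-w)(x)\,\kappa(x,d\theta)\pi_\kappa(x)\,dx=0$. Separate the atom at $\theta^*$, where $P_{\theta^*}w-w=R_0-\sigma^2$. We obtain
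\begin{align}\label{eq:advantage}
\int\nu_\kappa\sigma^2-R_0=\iint_{\theta\ne\theta^*}\{P_\theta w(x)-w(x)-R_0\}\,\kappa(x,d\theta)\pi_\kappa(x)\,dx .
\end{align}
If \eqref{eq:bellman} holds, the right side is at most zero. Since $1/\nu\ge2/\pi-\nu/\pi^2$, we get $\int v/\nu_\kappa\ge2R_0-\int\nu_\kappa\sigma^2\ge R_0$. So $R_b=R_0$.

Suppose instead that \eqref{eq:bellman} fails at some $(x',\theta')$. Then $\theta'\ne\theta^*$, because $\sigma^2\ge0$. The densities are continuous on products of cells, so $\pi$, $\sigma^2$, $w$ and $P_{\theta'}w$ are continuous on each cell. The inequality therefore fails at $\theta'$ on a set of states of positive measure. Let $\kappa$ deploy $\theta'$ on this set and $\theta^*$ elsewhere. By \eqref{eq:advantage}, $\int\nu_\kappa\sigma^2>R_0$.

For $0\le t\le b$, the allocation $\nu_t=(1-t)\pi+t\nu_\kappa$ lies in $\cN_b$. The derivative of $\int v/\nu_t$ at $t=0$ is $R_0-\int\nu_\kappa\sigma^2<0$. Hence $R_b<R_0$ for every $b>0$. \qed

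\section{Proof of Theorem~\ref{th:example}}
\textbf{(a)} Choose $t_0\le\frac18$ with $t_0\|\chi_0'\|_\infty\le\frac18$. For $0\le t\le t_0$, the upward probabilities $u(x)$ of $p^t_\theta$ lie in $[\frac18,\frac78]$, and their derivatives in $\theta$ lie in $[\frac18,\frac38]$. Assumption~\ref{as:kernel} follows. Deploying $+1$ below a target state and $-1$ above it gives a drift of at least $\frac14$ toward the target. The expected hitting time is at most $8M$, which is Assumption~\ref{as:steer}.

The invariant law is
\begin{align}\label{eq:product}
\pi_\theta(y)\propto\prod_{x=-M}^{y-1}\frac{u(x)}{1-u(x+1)} .
\end{align}
So the increments of $y\mapsto\partial_\theta\log\pi_\theta(y)$ lie in $[\frac14,6]$. Since $h'(\theta)=1+\operatorname{Cov}_{\pi_\theta}(y/M,\partial_\theta\log\pi_\theta(y))$, writing the covariance with two independent copies of $y$ gives
\begin{align}\label{eq:slope}
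1+\frac{\operatorname{Var}_{\pi_\theta}(y)}{4M}\le h'(\theta)\le7M .
\end{align}
At $t=0$ and $\theta=0$, the law $\pi$ is symmetric, with $\pi(1)/\pi(0)=\frac43$ and $\pi(y+1)/\pi(y)=\frac53$ for $1\le y<M$. Hence $\theta^*(p^0)=0$, $\pi(0)\le(3/5)^{M-1}$ and $\E_\pi|y|\ge M/2$.

Passing to $p^t$ at $\theta=0$ multiplies the positive half of $\pi$ by $1+2t$ and the negative half by $1-2t$. Thus $h^t(0)=2t\,\E_\pi|y|/M\in[t,2t]$. By \eqref{eq:slope},
\begin{align}\label{eq:gap}
-2t\le\theta^*(p^t)\le-t/(7M).
\end{align}
Together, \eqref{eq:slope} and \eqref{eq:gap} give Assumption~\ref{as:root}.

\medskip\noindent\textbf{(b)} For $p^0$, \eqref{eq:slope} gives $M/16\le A\le7M$. Let $D(x)$ be the derivative of the stationary mean of $y/M$ with respect to $u(x)$, at $\theta=0$. The function $\varphi[p^0_0,g_0](x,\cdot)$ has mean zero and takes two values, which differ by $D(x)$ by Lemma~\ref{lm:stable}(b). So
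\[
v(x)=u(x)(1-u(x))D(x)^2/A^2 .
\]
Here $u(x)\in[\frac38,\frac58]$, and differentiating \eqref{eq:product} gives $|D(x)|\le\frac{16}3$. By part (a), $D(0)=2\E_\pi|y|/M\ge1$. Hence $\max v\le C/M^2$ and $v(0)\ge1/(196M^2)$. The bound on $\Sigma$ follows from $\Sigma\ge v(0)/\pi(0)$.

Now consider the policy that deploys $0$ or $-\sgn(x)$, each with probability $\frac12$. It makes every upward probability equal to $\frac12$, so its invariant law is uniform. Its allocation $\nu$ is at least $1/(4M+2)$. Since $b\nu+(1-b)\pi\in\cN_b$, we get $R_b\le2(2M+1)^2\max v/b\le C/b$.

\medskip\noindent\textbf{(c)} The two instances differ only when $x_k=0$ and $|\theta_k|\le\frac18$. By the chain rule, the divergence between the laws of the data satisfies
\begin{align}\label{eq:kl}
\operatorname{KL}(\mathbb P_{p^0}\,\|\,\mathbb P_{p^t})\le6t^2\sum_{k<n}\mathbb P_{p^0}\big(x_k=0,\ |\theta_k|\le\tfrac18\big).
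\end{align}
Let $W(x)=(7/8)^{|x|}$. When $|\theta|\le\frac14$ and $0<|x|<M$, the chain moves away from $0$ with probability at least $\frac9{16}$. Checking $x=0$ and $|x|=M$ separately, we find under $p^0$ that
\begin{align}\label{eq:drift}
P_\theta W\le\tfrac{127}{128}W+(7/8)^{M-1}\qquad\text{for }|\theta|\le\tfrac14 .
\end{align}
Put $\ell_k=\lfloor c_1\min(k^\gamma,M)\rfloor$ with $c_1=\min\{\frac12,\frac1{24\eta}\}$. Then $\ell_k\le k/2$, and the deployments move by at most $3\eta c_1\le\frac18$ in total during the $\ell_k$ steps before time $k$. So $|\theta_k|\le\frac18$ forces $|\theta_j|\le\frac14$ for $k-\ell_k\le j\le k$.

Apply \eqref{eq:drift} recursively to $\E[W(x_j)\one\{|\theta_i|\le\frac14\text{ for }k-\ell_k\le i<j\}]$, for $j=k-\ell_k,\dots,k$. Since $W\le1$ and $W(0)=1$, this gives
\[
\mathbb P_{p^0}\big(x_k=0,\ |\theta_k|\le\tfrac18\big)\le(127/128)^{\ell_k}+128\,(7/8)^{M-1}.
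\]
The sum in \eqref{eq:kl} is therefore at most $C_1(1+ne^{-c_2M})$, where $C_1,c_2>0$ depend only on $(\eta,\gamma)$.

Choose $t\in(0,t_0]$ with $12C_1t^2\le\frac12$. For $n\le e^{c_2M}$, the divergence is at most $\frac12$, so by Pinsker's inequality the total variation distance is at most $\frac12$. By \eqref{eq:gap}, the two roots are at least $t/(7M)$ apart. Hence on one of the two instances the error is at least $t/(14M)$ with probability at least $\frac14$. Take $c=\min(c_2,t/14)$. \qed

\end{document}
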